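# Randomized multilevel adjoint methods with bounded checkpointing overhead for time-dependent PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adjoint solver for a nonlinear evolution equation needs the state in reverse order. Checkpointing cannot supply it with bounded memory and bounded recomputation as the number of time steps grows. We show that both bounds can be achieved if the gradient is required only to the order of accuracy of the discretization. Our method returns an unbiased estimate of the fine-grid gradient whose root mean square error has this order. Besides control-sized data it stores a bounded number of spatial snapshots, and its expected work is that of a bounded number of state and adjoint solves. We assume a hierarchy of geometrically cheaper state solvers and a stable adjoint scheme that satisfies two perturbation bounds. Smoothing, reversibility and low rank are not needed. Within the class of data-independent checkpointing schedules we prove that randomization is necessary, and we determine the best accuracy for given work and memory up to a constant in the exponent, unless memory is very scarce. We apply the method to multilevel optimization. Under a Polyak–Łojasiewicz inequality, the PDE solves of the entire optimization take a bounded multiple of the work and memory of one state and adjoint solve. Given standard a priori estimates for the state, the assumptions on the adjoint scheme are verified for semilinear parabolic boundary control and, uniformly in the viscosity, for the Navier–Stokes and Euler equations.

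**Mathematics Subject Classification:** 49M25, 65K10, 65M55, 65Y20

**Keywords:** Optimal control, adjoint equation, checkpointing, multilevel methods, randomized algorithms, lower bounds

## 1. Introduction

In this paper we construct and analyze a method that computes gradients for time-dependent optimal control problems with a bounded multiple of both the work and the memory of a simulation. The adjoint equation is solved once on the fine grid, along a coarse state trajectory. At a few random times it is corrected with the help of finer trajectories. The corrections remove the bias of the coarse trajectory completely, and the noise they introduce has the order of the fine-grid discretization error.

The problems under consideration have the form

$$\min_{y,u} f(y,u)\qquad\text{s.t.}\qquad y_t=F(t,y,u)\ \text{ on }(0,T),\quad y(0)=y_0(u),\quad u\in U_{\rm ad}, \tag{1}$$

where the state equation is a nonlinear PDE and $U_{\rm ad}$ is a closed convex subset of a Hilbert space $U$. We write $\hat f(u)=f(y(u),u)$ for the reduced objective.

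Ulbrich and Ziems [15] developed a multilevel trust-region method for (1), with the aim of optimizing at the price of a few simulations on the finest grid. Their method does not need exact discrete gradients. It accepts independent state and adjoint solvers, provided that the gradient error is controlled along with the discretization error.

For time-dependent problems, this aim meets an obstacle in every gradient evaluation. A simulation with $N$ time steps holds a few spatial snapshots at a time, whereas the adjoint solver needs all $N$ of them in reverse order. The standard remedy is checkpointing. With $s$ checkpoints and $r$ evaluations of each step one can reverse $\binom{s+r}{s}$ steps, and no more [7], [8], [9]. Thus $r$ and $s$ can both be of order $\log N$, but if either is bounded, the other grows like a power of $N$.

We show that the freedom admitted in [15] suffices to remove this obstacle.

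1. **Bounded overhead** (Theorem 4.3). Suppose that the cost of the coarse solvers decreases geometrically, that the adjoint scheme is stable, and that it satisfies the perturbation bounds in Assumption 2.1 with a discretization error $\delta$. Then an unbiased gradient with root mean square error $O(\delta)$ can be computed with $O(1)$ snapshots and an expected $O(1)$ sweeps, independently of $N$. The algorithm uses neither the order of convergence nor any stability constant.

2. **Lower bounds** (Theorem 5.2). Consider schedules that are independent of the problem data and may use all coarse state solvers and several adjoint sweeps. A deterministic schedule with $r$ sweeps, $s$ snapshots and error $O(\delta)$ must satisfy $r\log(2rs)\ge c_0\log N$. For randomized schedules the best worst-case error is $\delta s^{-\Theta(r)}$, provided that $r$ exceeds a constant, $s\ge r^2$, and $N$ is large.

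3. **Optimization** (Theorems 6.3 and 6.4). Suppose that the assumptions hold uniformly on a bounded set $U_{\rm ad}$ and that $\nabla\hat f$ is Lipschitz continuous. Then a multilevel trust-region method with these gradients drives the criticality measure to zero almost surely. Under a Polyak–Łojasiewicz inequality, a multilevel gradient method reaches discretization accuracy with bounded overhead in both solver work and solver memory.

Several earlier approaches reduce storage by giving up exactness. Trajectory compression [16], sketching [11] and low-rank integration [4] rely on compressibility of the solution. Incremental data assimilation [3] linearizes on a coarser grid, and approximate adjoint models are studied in [6]. Their gradients are biased. Randomized automatic differentiation [12] and its combination with checkpointing [1] are unbiased, but their variance is not tied to the discretization error.

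Our estimator is built from multilevel Monte Carlo differences [5], in the randomized form of Rhee and Glynn [14]. In [2], [13] such differences are formed between complete gradients, which for (1) would still require the reversal of complete trajectories. The closest work is the multilevel Euler–Maruyama method of Jacot [10]. It samples differences of drift approximations at every time step, with probabilities proportional to the step size, and so uses its most accurate drift only boundedly often. The sampling rule in Section 3.1.2 is that idea. What is new is its combination with a separate checkpointing schedule on every level, the resulting bounds on memory and work, and the lower bounds. To our knowledge, bounded overhead in both resources has not been established before without structural assumptions such as reversibility or compressibility.

Section 2 states the assumptions and Section 3 develops the algorithm. Section 4 contains its analysis and Section 5 the lower bounds. Section 6 treats optimization, and Section 7 verifies the assumptions for two classes of PDEs.

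**Notations.** $\mathbb E$ denotes expectation, and $C$ is a generic constant independent of the grids. $P$ is the projection onto $U_{\rm ad}$, and $\chi(u)=\|P(u-\nabla\hat f(u))-u\|_U$ is the criticality measure.

## 2. Adjoint equation and discretization

The control is fixed in Sections 2–5. The control, the problem data and the time grids are regarded as given and are not included in the memory count.

### 2.1. The adjoint solver

Let $0=t_0<\dots<t_N=T$ be the fine time grid and $\tau_k=t_{k+1}-t_k$. We denote by $y^k$ the discrete state information that the adjoint solver needs on $(t_k,t_{k+1})$, for example the stage values of a Rosenbrock method. Since the adjoint equation is linear, its solver has the form

$$z^k=\Psi_k(y^k,z^{k+1}),\qquad \Psi_k(v,z)=A_k(v)z+c_k(v),\qquad k=N-1,\dots,0. \tag{2}$$

The terminal value $z^N$ is computed from the final state. The vectors $z^k$ lie in a finite-dimensional Hilbert space $Z$. They consist of the adjoint state and the part of the gradient accumulated so far, so the gradient is read off from $z^0$. Scheme (2) may be the exact discrete adjoint or, as in [15], an independent discretization.

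### 2.2. The hierarchy of state solvers

We use state solvers on levels $j=0,\dots,L$, where **level 0 is the finest**. Solver $j$ is a deterministic recursion

$$x_j^{i+1}=\Phi_j^i(x_j^i),\qquad i=0,\dots,N_j-1 .$$

The *snapshot* $x_j^i$ contains everything needed for a restart. It fits into memory $n_j$, as does the workspace of one step. Each step costs at most $W_j/N_j$, so $W_j$ bounds the work of one simulation.

For every $k$, level $j$ provides an approximation $y_j^k$ of $y^k$ at which $\Psi_k$ can be evaluated. It is obtained from a single snapshot $x_j^{i_j(k)}$, where $i_j(k)\in\{0,\dots,N_j-1\}$ is nondecreasing in $k$. Typically this transfer consists of one time step, interpolation in time and prolongation in space. On level 0 we have $N_0=N$ and $y_0^k=y^k$.

An *adjoint step* consists of one transfer, one evaluation of $\Psi_k$, and the addition of the result to a linear combination.

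**Assumption 2.1.** *There are constants $c\ge1$, $q\in(0,1)$, $Q>1$, $K\ge1$, $\sigma\ge0$ and $\delta>0$ such that the following holds for $0\le j\le L$.*

**A1** *$N_j\le N$, $\ n_j\le cq^jn_0$, $\ W_j\le cq^jW_0$, and $N_L\le 2^{L^2}$.*

**A2** *$\|A_i(y^i)\cdots A_{k-1}(y^{k-1})\|\le K$ for all $0\le i<k\le N$.*

**A3** *$\displaystyle\sum_{k=0}^{N-1}\tau_k^{-1}\|\Psi_k(y_j^k,z^{k+1})-z^k\|^2\le (Q^j\delta)^2$.*

**A4** *$\displaystyle\sum_{k=0}^{N-1}\tau_k^{-1}\|A_k(y_j^k)-A_k(y^k)\|^2\le (Q^j\sigma)^2$.*

A1 describes the usual hierarchy obtained by repeated coarsening. A2 is stability of the adjoint scheme, required only along the fine trajectory.

A3 bounds, in the $L^2$-norm in time, the residual caused by inserting a coarse state into the adjoint equation. For a method of order $p$ with mesh sizes $2^jh$ one expects $Q=2^p$ and $\delta=O(h^p)$. We therefore call $\delta$ the discretization error.

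A3 involves only the actual adjoint solution, whose regularity may be used. A4 involves an operator norm, but $\sigma$ need not be small. This distinction allows the state to multiply derivatives of the adjoint, as in Section 7.2.

## 3. A randomized multilevel adjoint algorithm

### 3.1. Main components of the algorithm

**3.1.1. Basic concept.** Fix integers $a\ge0$ and $b\ge2$ and put

$$M_j=b^{\,a+j^2},\qquad J=\min\{j: M_j\ge N_j\}.$$

By A1, $J$ exists and $J\le L$. We split the adjoint step as

$$\Psi_k(y^k,z)=\Psi_k(y_J^k,z)+\sum_{j<J}D_{jk}(z),\qquad D_{jk}(z)=\Psi_k(y_j^k,z)-\Psi_k(y_{j+1}^k,z). \tag{3}$$

The first term will be evaluated at every time step, and $D_{jk}$ at about $M_j$ random steps.

The two effects of $M_j$ have very different sizes. The sampling error on level $j$ is of order $Q^j\delta M_j^{-1/2}$. Visiting $M_j$ times in reverse order costs only $O(\log M_j)$ snapshots and sweeps, and on level $j$ these are cheaper by the factor $q^j$. Our choice makes both series

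$$\sum_jQ^jM_j^{-1/2}\qquad\text{and}\qquad\sum_jq^j\log M_j$$

converge, whatever $Q$ and $q$ are.

**3.1.2. Sampling of the corrections.** For $j<J$ let

$$\pi_{jk}=\min\{1,M_j\tau_k/T\}.$$

At step $k$ we draw one number $\xi_k$ uniformly from $(0,1)$. If $\xi_k\le\pi_{jk}$, we include $D_{jk}$ with weight $1/\pi_{jk}$. Since $\pi_{jk}$ is nondecreasing in $j$, all coarser corrections are then included as well.

**3.1.3. Access to the snapshots.** On each level we use the following variant of recursive checkpointing [7].

**Lemma 3.1.** *Let $M=b^e$ with an integer $e\ge0$. Suppose that $m$ snapshots $x_j^i$, $0\le i<N_j$, are requested one after another with nonincreasing indices. They can be supplied with memory for $(b-1)e+2$ snapshots and work at most $(e+m/M)W_j$. If $M\ge N_j$, the work is at most $eW_j$.*

*Proof.* Split $\{0,\dots,N_j-1\}$ into $M$ consecutive windows of at most $\lceil N_j/M\rceil$ indices. Regard them as the leaves of a complete $b$-ary tree of depth $e$, and skip empty nodes.

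To process an inner node whose first snapshot is stored, run through it once and store the first snapshots of its other $b-1$ children. Then process the children from last to first, releasing each snapshot when it is no longer needed. Each of the $e$ inner depths costs at most $W_j$ in total. At most $1+(b-1)e$ snapshots are stored, in addition to one working copy.

The leaves are reached in reverse order, and we advance this process only when a request requires it. A request is answered by restarting from the first snapshot of its window. This takes at most $\lceil N_j/M\rceil-1\le N_j/M$ steps, and no step if $M\ge N_j$. □

### 3.2. Statement of the algorithm

**Algorithm 3.2. Randomized multilevel adjoint algorithm**

**S0** *Choose $a\ge0$ and $b\ge2$. Run solver 0 once and set $\tilde z^N=z^N$. On each level $j\le J$ initialize the procedure of Lemma 3.1 with $M=M_j$.*

*For $k=N-1,\dots,0$:*

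**S1** *Draw $\xi_k$ independently of all earlier draws. Let $j_k$ be the least $j<J$ with $\xi_k\le\pi_{jk}$, or $j_k=J$ if there is none.*

**S2** *For $j=j_k,\dots,J$ request the snapshot $x_j^{i_j(k)}$.*

**S3** *Set*

$$\tilde z^k=\Psi_k(y_J^k,\tilde z^{k+1})+\sum_{j=j_k}^{J-1}\pi_{jk}^{-1}D_{jk}(\tilde z^{k+1}). \tag{4}$$

*Return $\tilde z^0$.*

The right-hand side of (4) is a linear combination of $J-j_k+1$ values of $\Psi_k$, which are computed one at a time. Its weights sum to one, so the previously accumulated part of the gradient need not be touched. The state and adjoint solvers themselves are used without modification.

## 4. Error and complexity analysis

Throughout this section Assumption 2.1 holds.

### 4.1. Accuracy of the gradient

The weights in (4) can be of order $N$, so the stability of (4) needs an argument. Put

$$\Gamma=(1+Q)\sqrt T\sum_{j=0}^\infty Q^j2^{-j^2/2}<\infty .$$

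**Lemma 4.1.** *For all $k$ we have $\mathbb E\tilde z^k=z^k$ and*

$$\mathbb E\|\tilde z^k-z^k\|^2\le 2K^2\Gamma^2\,b^{-a}\delta^2\exp\big(2K^2\Gamma^2b^{-a}\sigma^2\big). \tag{5}$$

*Proof.* Write $e^k=\tilde z^k-z^k$ and $A_k=A_k(y^k)$. By (3) and (4),

$$e^k=A_ke^{k+1}+\zeta_k,\qquad \zeta_k=\sum_{j<J}\Big(\frac{\mathbf 1_{\{\xi_k\le\pi_{jk}\}}}{\pi_{jk}}-1\Big)D_{jk}(\tilde z^{k+1}).$$

Since $e^N=0$, it follows that

$$e^i=\sum_{k=i}^{N-1}A_i\cdots A_{k-1}\,\zeta_k , \tag{6}$$

where the empty product is the identity.

Let $\mathbb E_k$ be the conditional expectation given $\xi_{k+1},\dots,\xi_{N-1}$. These variables determine $\tilde z^{k+1}$ and all $\zeta_{k'}$ with $k'>k$. Hence $\mathbb E_k\zeta_k=0$. The operators in (6) are deterministic, so the summands have mean zero and are pairwise orthogonal in mean square. This proves unbiasedness and, by A2,

$$\mathbb E\|e^i\|^2\le K^2\sum_{k\ge i}\mathbb E\|\zeta_k\|^2. \tag{7}$$

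Set $d_{jk}=\|\Psi_k(y_j^k,z^{k+1})-z^k\|$ and $d'_{jk}=\|A_k(y_j^k)-A_k\|$. Since $D_{jk}$ is affine,

$$\|D_{jk}(\tilde z^{k+1})\|\le d_{jk}+d_{j+1,k}+(d'_{jk}+d'_{j+1,k})\|e^{k+1}\|.$$

The random factor of $D_{jk}$ in $\zeta_k$ has variance $\pi_{jk}^{-1}-1\le T/(M_j\tau_k)$. Minkowski's inequality therefore gives

$$(\mathbb E_k\|\zeta_k\|^2)^{1/2}\le\alpha_k+\alpha'_k\|e^{k+1}\|,\qquad \alpha_k=\sum_{j<J}\Big(\frac{T}{M_j\tau_k}\Big)^{1/2}(d_{jk}+d_{j+1,k}),$$

where $\alpha'_k$ is defined in the same way with $d'$ in place of $d$. By the triangle inequality in $\ell^2$ and A3,

$$\Big(\sum_k\alpha_k^2\Big)^{1/2}\le\sum_{j<J}\Big(\frac T{M_j}\Big)^{1/2}(Q^j+Q^{j+1})\,\delta\le\Gamma b^{-a/2}\delta .$$

In the same way A4 yields $\sum_k(\alpha'_k)^2\le\Gamma^2b^{-a}\sigma^2$. Inserting the bound for $\zeta_k$ into (7), we obtain

$$\mathbb E\|e^i\|^2\le2K^2\Gamma^2b^{-a}\delta^2+2K^2\sum_{k\ge i}(\alpha'_k)^2\,\mathbb E\|e^{k+1}\|^2 .$$

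The discrete Gronwall inequality now gives (5). □

### 4.2. Memory and work

**Lemma 4.2.** *The snapshots held by Algorithm 3.2 never occupy more memory than*

$$\sum_{j\le J}\big((b-1)(a+j^2)+2\big)n_j. \tag{8}$$

*The expected work of the state solvers is at most*

$$W_0+\sum_{j\le J}(a+j^2+1)W_j, \tag{9}$$

*and the expected number of adjoint steps is at most $3N$.*

*Proof.* Bound (8) follows from Lemma 3.1. A level $j<J$ receives a request at step $k$ exactly when $\xi_k\le\pi_{jk}$. Its expected number of requests is thus $\sum_k\pi_{jk}\le M_j$. On level $J$ we have $M_J\ge N_J$. Lemma 3.1 and the run in S0 give (9).

The expected number of adjoint steps is at most $N+\sum_{j<J}M_j$. If $J\ge1$, the definition of $J$ yields $\sum_{j<J}M_j\le2M_{J-1}<2N_{J-1}\le2N$. □

### 4.3. Main result

**Theorem 4.3.** *Let Assumption 2.1 hold. There is a constant $C$, depending only on $c,q,Q,K,\sigma$ and $T$, such that Algorithm 3.2 has the following properties for all $N$, $a\ge0$ and $b\ge2$.*

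1. *$\mathbb E\tilde z^0=z^0$ and $(\mathbb E\|\tilde z^0-z^0\|^2)^{1/2}\le Cb^{-a/2}\delta$.*
2. *It uses memory at most $C(a+1)b\,n_0$, in addition to three vectors in $Z$ and the workspace of one adjoint step.*
3. *Its expected work is at most $C(a+1)W_0$ plus that of $3N$ adjoint steps.*

*In particular, for fixed $a$ and $b$ the error is $O(\delta)$, and both overheads are bounded independently of $N$.*

*Proof.* Part 1 is Lemma 4.1. Parts 2 and 3 follow from Lemma 4.2 and A1, because $\sum_j(1+j^2)q^j<\infty$. The three vectors are $\tilde z^{k+1}$, the current value of $\Psi_k$, and the partial sum in (4). □

For example, in three space dimensions one typically has $n_j=8^{-j}n_0$ and $W_j=16^{-j}W_0$. With $a=b=2$, (8) is then less than $5n_0$ and (9) is less than $4.3\,W_0$, for every $N$.

With a larger but still bounded number of snapshots, recomputation can be made negligible.

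**Corollary 4.4.** *Let Assumption 2.1 hold and fix $a$, $b$ and $\eta\in(0,1]$. The same random vector $\tilde z^0$ can be computed with expected state solver work at most $(1+\eta)\sum_jW_j$ and snapshot memory at most $C_\eta n_0$, where $C_\eta$ is independent of $N$.*

*Proof.* Choose $j_1\ge1$ with $\sum_{j\ge j_1}(a+j^2+1)cq^j\le\eta/2$. The levels $j\ge j_1$ are treated as before and cost at most $\eta W_0/2$ in expectation.

On each level $j<j_1$ that is used, form $\lceil2M_j/\eta\rceil$ windows and store all their first snapshots during a single run. For $j=0$ this is the run in S0. A request now costs at most $\eta W_j/(2M_j)$, and nothing if $j=J$. The expected work on such a level is therefore at most $(1+\eta/2)W_j$. The number of additional snapshots does not depend on $N$. □

## 5. Lower bounds

The classical optimality result [9] concerns the exact reversal of one trajectory. We extend the model to include approximate gradients, coarse state solvers, several adjoint sweeps and randomization.

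### 5.1. Schedules

In this section $T=1$, and all solvers use the same uniform grid with $N$ steps. We identify snapshots with the states $y_j^k$. A *register* holds either a state or an adjoint vector, and has a *position* $k\in\{0,\dots,N\}$.

A *schedule* is a finite sequence of the following instructions, chosen independently of the problem data. Each instruction creates a new register, and registers can be released at any time.

- **I** Create a state $y_j^0$, the vector $z^N$ at position $N$, or a zero adjoint vector at any position.
- **F** From $y_j^k$ create $y_j^{k+1}$.
- **B** From $y_j^k$ and an adjoint vector $z$ at position $k+1$ create $\Psi_k(y_j^k,z)$ at position $k$.
- **C** Form a linear combination of adjoint vectors with a common position, at that position.

The output is an adjoint vector at position 0. Instruction F costs $q^j$, instruction B costs 1, and the others are free. A state on level $j$ occupies memory $q^j$, and an adjoint vector occupies memory 1.

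For positive integers $r$ and $s$, an *$(r,s)$-schedule* has cost at most $rN$ and holds memory at most $s$ between any two instructions. A *randomized $(r,s)$-schedule* is a probability distribution on schedules with memory at most $s$ and expected cost at most $rN$.

Binomial checkpointing, linearization along a coarse trajectory and Algorithm 3.2 belong to this model. Methods that inspect, average or compress the states do not.

### 5.2. The time steps that a schedule can use

Fix a level $j_0$. Call a register *relevant* if it holds an adjoint vector or a state on a level $j\le j_0$. Call an index $k$ *served* if the output depends, through a chain of instructions, on an instruction B whose state argument is $y_j^k$ with $j\le j_0$.

**Lemma 5.1.** *Let $R$ and $S$ be positive integers, $\beta=4096R^2S$ and $M=\beta^{8R+1}$. Let $N'\le N$ be a positive multiple of $M$, and split $\{0,\dots,N'-1\}$ into $M$ consecutive blocks of equal length. Suppose that a schedule holds at most $S$ relevant registers between instructions, and that at most $RN'$ of its instructions F and B create relevant registers. Then at most half of the blocks contain a served index.*

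*Proof.* Assume the contrary. We find $N'/8$ different instructions on each of $8R+1$ length scales.

*Step 1: a forest of registers.* The relevant state registers form a forest with roots at position 0, in which the parent of a register is the state from which it was computed.

Consider also the adjoint registers on which the output depends. For each of them other than the output, choose as its parent one such register that was created by an instruction using it. This gives a tree rooted at the output.

Away from the roots, the position increases by 0 or 1 along each edge. Creation times increase in this direction in the state forest, and decrease in the adjoint tree. Call an edge *proper* if the position changes along it. Different proper edges belong to different instructions F or B, so there are at most $RN'$ of them.

The *reach* of a register is the largest position in its subtree minus its own position. The reach of an edge is that of its end farther from the root. Join every register that has children to one child whose subtree attains the largest position. This partitions the registers into paths, which we call *branches*. The branch through a register of reach $m$ contains at least $m$ proper edges.

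*Step 2: one length scale.* Fix $\ell=N'\beta^{-m}$ with $1\le m\le8R+1$, and put $I=N'/\ell\ge\beta$. More than half of the intervals $[i\ell,(i+1)\ell)$, $0\le i<I$, contain a served index. Thus at least $3I/8$ intervals with $i\ge2$ do.

For each such $i$ choose a served index $k$ in the interval and a corresponding instruction B. Let $v_i$ be the ancestor at position $(i-2)\ell$ of its state argument. Let $v'_i$ be an ancestor at the same position of its result.

There is a chain of registers from $v_i$ through this instruction to $v_i'$, in which each register is used to create the next. All positions on the chain lie in $[(i-2)\ell,(i+1)\ell)$. We call $i$ *long* if both $v_i$ and $v'_i$ have reach at least $\beta\ell$.

*Step 3: two branches share few chains.* Fix one state branch and one adjoint branch. We claim that at most $3S$ indices $i$ have $v_i$ on the first and $v'_i$ on the second.

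Let $i^*$ be the largest such index, and let $t(\cdot)$ denote creation time. For every such $i$, monotonicity along the two branches gives

$$t(v_i)\le t(v_{i^*})<t(v'_{i^*})\le t(v'_i).$$

Hence some register on the chain of $i$ is created no later than $t(v_{i^*})$ and used afterwards. It is one of the at most $S$ relevant registers held just after that time. Each position belongs to at most three of the intervals $[(i-2)\ell,(i+1)\ell)$, which proves the claim.

*Step 4: few indices are long.* Split $[0,N')$ into $I/\beta$ segments of length $\beta\ell$. Call a branch long if it has at least $\beta\ell$ proper edges. A long branch with $e$ proper edges meets at most $e/(\beta\ell)+2\le3e/(\beta\ell)$ segments. The number of incidences between long branches and segments is therefore at most $3RI/\beta$.

Consequently at most one eighth of the segments meet more than $24R$ long branches. These segments contain the position $(i-2)\ell$ for at most $I/8$ indices $i$.

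Any other segment is met by at most $(12R)^2$ pairs consisting of a long state branch and a long adjoint branch. By Step 3 it contains the position $(i-2)\ell$ for at most $432R^2S\le\beta/8$ long indices $i$. Altogether at most $I/4$ indices are long.

*Step 5: counting edges.* At least $I/8$ of the indices from Step 2 are not long. For each of them, one of $v_i$ and $v_i'$ has reach less than $\beta\ell$.

Consider the tree path from this register to the chosen register at position $k\ge i\ell$. It has $\ell$ proper edges between the positions $(i-2)\ell$ and $(i-1)\ell$, and their reach lies in $[\ell,\beta\ell)$. Different $i$ give different edges. Thus at least $N'/8$ proper edges have reach in $[\ell,\beta\ell)$.

These ranges are disjoint for the $8R+1$ values of $\ell$. We obtain more than $RN'$ proper edges, a contradiction. □

### 5.3. Necessity of randomization and optimal accuracy

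Let $\mathcal P$ be the class of problems in the setting of Section 5.1 that satisfy A2–A4 with $K=1$, $\sigma=0$ and given $Q>1$, $\delta>0$.

**Theorem 5.2.**

1. *If a deterministic $(r,s)$-schedule has error at most $C_0\delta$ on every problem in $\mathcal P$, then*
$$r\log(2rs)\ge c_0\log N,$$
*where $c_0>0$ depends only on $C_0$, $q$ and $Q$.*

2. *Let $M=(2^{16}r^2s)^{32r+1}$ and $N\ge M$. Every randomized $(r,s)$-schedule has root mean square error at least $\delta/(4\sqrt M)$ on some problem in $\mathcal P$.*

*Proof.* Given $j_0$ and Euclidean vectors $w_k$ with $\|w_k\|\le Q^{j_0+1}\delta$, consider the problem

$$\Psi_k(v,z)=z+\frac vN,\qquad z^N=0,\qquad y_j^k=\begin{cases}w_k,&j\le j_0,\\0,&j>j_0.\end{cases} \tag{10}$$

It belongs to $\mathcal P$, and $z^0=N^{-1}\sum_{k<N}w_k$. The output of any schedule is a linear combination of those $w_k$ whose index is served.

For part 1 choose $j_0$ with $Q^{j_0+1}>4C_0$. Put $R=\lceil2rq^{-j_0}\rceil$ and $S=\lceil sq^{-j_0}\rceil$, and let $M$ be as in Lemma 5.1. Suppose that $N\ge M$. The lemma applies with $N'=M\lfloor N/M\rfloor\ge N/2$, so at least $N/4$ indices are not served.

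Let $w_k$ be one fixed vector of norm $Q^{j_0+1}\delta$ at these indices, and zero elsewhere. The output is zero, whereas $\|z^0\|>C_0\delta$. This contradiction shows that $N<M$. Taking logarithms proves part 1.

For part 2 take $j_0=0$, $R=4r$, $S=s$ and again $N'=M\lfloor N/M\rfloor$. On the $m$-th block let $w_k$ be $\delta$ times the $m$-th unit vector of $\mathbb R^M$, and let $w_k=0$ for $k\ge N'$. Every coordinate of $z^0$ is at least $\delta/(2M)$.

By Markov's inequality, the cost is at most $2rN\le RN'$ with probability at least $1/2$. In that event Lemma 5.1 shows that at least $M/2$ coordinates of the output vanish. The mean square error is therefore at least $\delta^2/(16M)$. □

If $2^{L^2}\ge N$, Algorithm 3.2 is a randomized schedule with $r\le C(a+1)$ and $s\le C(a+1)b$. Let $r$ exceed a suitable constant and let $s\ge r^2$. Choosing $a$ proportional to $r$ and $b=\lfloor s/r\rfloor$, we obtain the error bound $\delta s^{-c_1r}$ with $c_1>0$. Part 2 gives the lower bound $\delta s^{-c_2r}$ for $N\ge M$. In this range the optimal worst-case error on $\mathcal P$ is thus $\delta s^{-\Theta(r)}$.

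**Remark 5.3.** Someone who knows that $A_k=I$ in (10) can sum the $w_k$ during the forward run. The positions express that the propagators are not known. Replacing $z^k$ by $O_kz^k$, with arbitrary orthogonal matrices $O_k$, leaves the error of every schedule unchanged and makes such a summation invalid.

## 6. Multilevel optimization

We now let the control vary and use a sequence of increasingly fine grids $l=0,1,\dots$ Put $\delta_l=Q^{-l}$.

**Assumption 6.1.** *The set $U_{\rm ad}$ is bounded, and $\nabla\hat f$ is Lipschitz continuous on it with constant $\Lambda$. The following holds with constants independent of $l$ and $u\in U_{\rm ad}$.*

**D1** *Assumption 2.1 holds with grid $l$ as the finest level and with $\delta\le C\delta_l$.*

**D2** *The discrete objective $\hat f_l(u)$ and the gradient given by (2) differ from $\hat f(u)$ and $\nabla\hat f(u)$ by at most $C\delta_l$.*

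**D3** *On grid $l$, one simulation and $N$ adjoint steps cost at most $W^{(l)}$. A snapshot, an adjoint state and the workspace fit into memory $n^{(l)}$. For $l\le m$ we have $n^{(l)}\le n^{(m)}$ and $W^{(l)}\le cq^{m-l}W^{(m)}$.*

As in [15], the solvers are given. We count their work and memory. Operations on controls are taken to be exact, and they and the control-sized vectors are not counted.

Let $G_l(u)$ be the gradient from Algorithm 3.2, with fixed $a$ and $b$ and fresh random numbers at every call. By Theorem 4.3, a call needs memory $Cn^{(l)}$ and expected work $CW^{(l)}$, and

$$\mathbb E\|G_l(u)-\nabla\hat f(u)\|^2\le C\delta_l^2. \tag{11}$$

### 6.1. Global convergence

The following is a simplified form of the method in [15], with a prescribed sequence of grids. The exponent $\omega$, which absorbs unknown error constants, is taken from that paper.

**Algorithm 6.2. Multilevel trust-region algorithm**

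**S0** *Choose $u\in U_{\rm ad}$ and $\omega,\eta\in(0,1)$. Set $l=0$.*

**S1** *Compute $g=G_l(u)$ and $\tilde\chi=\|P(u-g)-u\|$. Set $\Delta=1$.*

**S2** *Compute $d$ with $u+d\in U_{\rm ad}$, $\|d\|\le\Delta$ and*

$$\mathrm{pred}:=-(g,d)-\tfrac12(d,Hd)\ge\kappa\tilde\chi\min\{\tilde\chi,\Delta\}. \tag{12}$$

**S3** *If $\mathrm{pred}\le\delta_l^\omega$, set $\bar u_l=u$, increase $l$ by one and go to S1.*

**S4** *If $\hat f_l(u)-\hat f_l(u+d)\ge\eta\,\mathrm{pred}$, replace $u$ by $u+d$ and go to S1. Otherwise halve $\Delta$ and go to S2.*

Here the model Hessians $H$ are uniformly bounded and require no PDE solves. Condition (12) is the usual Cauchy decrease, with a fixed $\kappa>0$.

**Theorem 6.3.** *Let Assumption 6.1 hold. Algorithm 6.2 leaves every grid after finitely many steps and uses solver memory at most $Cn^{(l)}$ on grid $l$. Almost surely, $\chi(\bar u_l)\le C\delta_l^{\omega/2}$ for all sufficiently large $l$.*

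*Proof.* Function values need only forward runs, so the memory bound follows from Theorem 4.3.

Put $\varepsilon_l=\delta_l^{\omega/2}$. Since $\mathrm{pred}\to0$ as $\Delta\to0$, only finitely many rejections occur in a row. Each accepted step decreases $\hat f_l$ by at least $\eta\varepsilon_l^2$, and the functions $\hat f_l$ are uniformly bounded on $U_{\rm ad}$. Hence at most $C\varepsilon_l^{-2}$ gradients are computed on grid $l$.

Apply (11) and Chebyshev's inequality to each call, conditionally on the past. The probability that some gradient on grid $l$ has error greater than $\varepsilon_l$ is at most $C\delta_l^{2-2\omega}$. This is summable. By the Borel–Cantelli lemma, almost surely no such error occurs for large $l$.

On such a grid a rejected step satisfies

$$(1-\eta)\,\mathrm{pred}<\mathrm{pred}-\big(\hat f_l(u)-\hat f_l(u+d)\big)\le C\delta_l+\varepsilon_l\Delta+C\Delta^2.$$

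Since $\mathrm{pred}>\varepsilon_l^2$ and $\delta_l=o(\varepsilon_l^2)$, this implies $\Delta\ge c_1\varepsilon_l$ for large $l$, with a constant $c_1>0$.

When S3 refines the grid, we therefore have $\Delta\ge\min\{1,c_1\varepsilon_l/2\}$ and $\mathrm{pred}\le\varepsilon_l^2$. By (12), $\tilde\chi\le C\varepsilon_l$. Finally $\chi(u)\le\tilde\chi+\varepsilon_l$, because $P$ is nonexpansive. □

### 6.2. Total work and memory

Let $\mathcal N(u)$ be the normal cone of $U_{\rm ad}$ at $u$. Put

$$\gamma(u)=\hat f(u)-\inf_{U_{\rm ad}}\hat f,\qquad \chi_1(u)=\operatorname{dist}\big(0,\nabla\hat f(u)+\mathcal N(u)\big)\ge\chi(u).$$

We use the Polyak–Łojasiewicz inequality

$$2\mu\,\gamma(u)\le\chi_1(u)^2\qquad\text{for all }u\in U_{\rm ad}, \tag{13}$$

with $\mu>0$. It does not require convexity. Work bounds of the following type are known for linearly convergent multilevel iterations [17]. The new point is that the memory bound holds at the same time.

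**Theorem 6.4.** *Let Assumption 6.1 and (13) hold, and fix a finest grid $m$. Start at any point of $U_{\rm ad}$. For $l=0,\dots,m$ perform $m-l+1$ steps*

$$u^+=P\big(u-G_l(u)/(2\Lambda)\big).$$

*The final control $\bar u$ satisfies $\mathbb E\gamma(\bar u)+\mathbb E\chi(\bar u)^2\le C\delta_m^2$. The expected solver work is at most $CW^{(m)}$ and the solver memory is at most $Cn^{(m)}$, with $C$ independent of $m$.*

*Proof.* Put $g=G_l(u)$, $e=g-\nabla\hat f(u)$ and $d=u^+-u$. Then $-(g+2\Lambda d)\in\mathcal N(u^+)$, and in particular $(g,d)\le-2\Lambda\|d\|^2$. The Lipschitz continuity of the gradient gives

$$\gamma(u^+)\le\gamma(u)-\Lambda\|d\|^2+\frac{\|e\|^2}{2\Lambda},\qquad \chi_1(u^+)\le3\Lambda\|d\|+\|e\|.$$

Eliminating $\|d\|$, we obtain

$$\chi_1(u^+)^2\le18\Lambda\big(\gamma(u)-\gamma(u^+)\big)+11\|e\|^2. \tag{14}$$

Together with (13) and (11), this yields

$$\mathbb E\gamma(u^+)\le\theta\,\mathbb E\gamma(u)+C\delta_l^2,\qquad\theta=\frac{9\Lambda}{9\Lambda+\mu}<1.$$

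The $i+1$ steps on grid $m-i$ are followed by $i(i+1)/2$ further steps. Therefore

$$\mathbb E\gamma(\bar u)\le C\theta^{(m+1)(m+2)/2}+C\delta_m^2\sum_{i=0}^m(i+1)\,\theta^{i(i+1)/2}Q^{2i}\le C\delta_m^2.$$

The same bound, divided by $\theta$, holds before the last step. Hence (14) gives the estimate for $\chi(\bar u)$. The expected work is at most $C\sum_i(i+1)q^iW^{(m)}\le CW^{(m)}$, and the memory bound follows from D3. □

## 7. Examples

We verify A2–A4 for two classes of problems. In both, the a priori error estimate for the state solvers is a hypothesis. We show that $\delta$ has the order of this estimate.

### 7.1. A semilinear parabolic boundary control problem

We consider a problem of the type treated in [15]. The state equation is

$$y_t-\Delta y+\varphi(y)=0\ \text{ in }(0,T)\times\Omega,\qquad \partial_ny+\psi(y)=u\ \text{ on }\Sigma=(0,T)\times\partial\Omega,$$

with $\psi'\ge0$. The objective consists of $\frac12\|y-y_d\|^2_{L^2((0,T)\times\Omega)}$, a terminal cost and a control cost. The boundary values of the fine state take the same space as a discrete control. We store them during S0 and treat them as data.

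The state solvers are arbitrary. For the adjoint we use linear elements with mass lumping on a nonobtuse simplicial mesh of a polyhedral Lipschitz domain. We write $(\cdot,\cdot)_h$ and $\|\cdot\|$ for the lumped inner product and norm. Define $\mu=R_k\lambda$ by

$$(\mu,w)_h+\tau_k\,a_k(\mu,w)=(\lambda,w)_h\quad\text{for all }w,\qquad a_k(\mu,w)=(\nabla\mu,\nabla w)+(\psi'(y^k)\mu,w)_{h,\partial\Omega}.$$

With $z=(\lambda,g)$, where $g$ carries the $L^2(\Sigma)$-norm, the adjoint step is

$$\Psi_k(v,(\lambda,g))=\Big((1-\tau_k\varphi'(v))R_k\lambda+\tau_k(v-y_d^k),\ \ g+\mathbf 1_{(t_k,t_{k+1})}(R_k\lambda)|_{\partial\Omega}\Big).$$

Products and nonlinear functions are evaluated at the nodes.

**Proposition 7.1.** *Let $\rho$ bound $|\varphi'|$, the Lipschitz constant of $\varphi'$, and the maximum norms of $y^k$, $y_d^k$ and $\lambda^N$. Suppose that, for some $p>0$ and all $j$,*

$$\Big(\sum_k\tau_k\|y_j^k-y^k\|^2\Big)^{1/2}\le C(2^jh)^p .$$

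*Then A2–A4 hold with $Q=2^p$, $\delta=Ch^p$, and $K$, $\sigma$ independent of the grids.*

*Proof.* Testing with $w=\mu$ gives $\|\mu\|^2+2\tau_ka_k(\mu,\mu)\le\|\lambda\|^2$. By the trace inequality there is $c_1>0$ with

$$\|\mu\|^2+c_1\tau_k\|\mu\|_{L^2(\partial\Omega)}^2\le(1+\tau_k)\|\lambda\|^2.$$

Solutions of the homogeneous recursion therefore satisfy

$$\|\lambda^k\|^2+c_1\tau_k\|R_k\lambda^{k+1}\|^2_{L^2(\partial\Omega)}\le e^{(2\rho+1)\tau_k}\|\lambda^{k+1}\|^2.$$

The increments of $g$ have disjoint supports in time, so iterating this inequality proves A2.

The discrete maximum principle gives $\|R_k\lambda\|_\infty\le\|\lambda\|_\infty$. The solution of (2) thus satisfies $\|\lambda^k\|_\infty\le(1+\rho\tau_k)\|\lambda^{k+1}\|_\infty+2\rho\tau_k$ and is uniformly bounded. Consequently

$$\|\Psi_k(v,z^{k+1})-z^k\|\le\tau_k\big(1+\rho\|\lambda^{k+1}\|_\infty\big)\|v-y^k\|\le C\tau_k\|v-y^k\|,$$

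which gives A3. Finally $\|A_k(v)-A_k(y^k)\|\le2\rho\tau_k$, so A4 holds with $\sigma=2\rho\sqrt T$. □

### 7.2. The Navier–Stokes and Euler equations

Consider incompressible flow with viscosity $\nu\ge0$ on the two- or three-dimensional torus. The control is the initial velocity and the objective is $\frac12\|y(T)-y_d\|^2$, as in data assimilation. Backward integration of the state is ill-posed for $\nu>0$, while smoothing disappears as $\nu\to0$.

Let $Z$ be the space of divergence-free trigonometric polynomials with wave vectors of length at most $1/h$. It carries the $L^2$-norm, and $P_h$ is the orthogonal projection onto it. The fine solver is the implicit midpoint rule

$$x^{k+1}=x^k+\tau_k\big(\nu\Delta y^k-P_h((y^k\cdot\nabla)y^k)\big),\qquad y^k=\tfrac12(x^k+x^{k+1}),\qquad x^0=P_hu .$$

Define

$$B(v)\lambda=-P_h\Big((v\cdot\nabla)\lambda+\sum_iv_i\nabla\lambda_i\Big),\qquad R_k(v)=\Big(I+\frac{\tau_k}2\big(-\nu\Delta+B(v)\big)\Big)^{-1}.$$

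The exact discrete adjoint is (2) with $A_k(v)=2R_k(v)-I$, $c_k=0$ and $z^N=x^N-P_hy_d$. The discrete gradient is $z^0$.

**Proposition 7.2.** *Suppose that all $y_j^k$ are divergence free, that $\|\nabla y_j^k\|_\infty\le\rho$, $\|\nabla z^N\|\le\rho$ and $5\rho\tau_k\le1$, and that*

$$\Big(\sum_k\tau_k\|y_j^k-y^k\|_\infty^2\Big)^{1/2}\le\rho\,(2^jh)^2\qquad\text{for all }j.$$

*Then A2–A4 hold with $Q=4$, $K=e^{20\rho T}$, $\delta=8K\rho^2h^2$ and $\sigma=8\rho h$, for every $\nu\ge0$.*

*Proof.* For $\lambda\in Z$ and divergence-free $v$ we have

$$\|B(v)\lambda\|\le2\|v\|_\infty\|\nabla\lambda\|,\qquad |(B(v)\lambda,\lambda)|\le\|\nabla v\|_\infty\|\lambda\|^2,$$

the second by integration by parts. Moreover $\partial_i(B(v)\lambda)=B(v)\partial_i\lambda+B(\partial_iv)\lambda$. If $\|\nabla v\|_\infty\le\rho$, it follows that

$$|(\nabla B(v)\lambda,\nabla\lambda)|\le(1+2\sqrt3)\rho\|\nabla\lambda\|^2\le5\rho\|\nabla\lambda\|^2.$$

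Let $|\cdot|$ be either $\|\cdot\|$ or $\|\nabla\cdot\|$, with associated bilinear form $\langle\cdot,\cdot\rangle$. The viscous term is nonnegative for both forms. Hence $\mu=R_k(v)\lambda$ exists and satisfies $|\mu|\le2|\lambda|$. For $\lambda'=A_k(v)\lambda=2\mu-\lambda$ we obtain

$$|\lambda'|^2-|\lambda|^2=-2\tau_k\langle-\nu\Delta\mu+B(v)\mu,\mu\rangle\le40\rho\tau_k|\lambda|^2.$$

This proves A2 and the bound $\|\nabla z^k\|\le K\rho$.

The resolvent identity gives $A_k(v)-A_k(y^k)=-\tau_kR_k(v)B(v-y^k)R_k(y^k)$, and therefore

$$\|(A_k(v)-A_k(y^k))\lambda\|\le8\tau_k\|v-y^k\|_\infty\|\nabla\lambda\|.$$

Taking $v=y_j^k$ and $\lambda=z^{k+1}$ yields A3. The inverse inequality $\|\nabla\lambda\|\le h^{-1}\|\lambda\|$ yields A4. □

Under these hypotheses and A1, Algorithm 3.2 gives an unbiased estimate of the exact discrete gradient with root mean square error $O(h^2)$. It uses a bounded number of velocity fields and a bounded expected number of sweeps, uniformly in the resolution and the viscosity.

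## 8. Conclusions

We have shown that the growing overhead of checkpointing can be avoided when the gradient is needed only to the order of the discretization error. Under Assumption 2.1, random multilevel corrections give this accuracy with bounded memory and bounded expected recomputation. Among data-independent schedules, no deterministic method does the same. Together with a Polyak–Łojasiewicz inequality, this yields optimization at the cost of boundedly many simulations, in solver memory as well as in solver work.

The error constant depends on the stability constant $K$, which can grow quickly with the time horizon. Assumption 2.1 is not expected to cover shocks, or time-dependent controls that multiply the state when the gradient is measured in $L^2$ in time. The results are theoretical, and the problem size at which the method overtakes binomial checkpointing remains to be determined by experiment.
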